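# A Short Proof of the Hinge-Loss Convergence Rate of Individualized Treatment Rules for Latent Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Zeng and Wang (2021) stated a convergence rate for a Gaussian-kernel treatment rule whose features and outcome are both estimated through a restricted Boltzmann machine (RBM). Their proof relies on covering numbers and a localized empirical process theorem. For the hinge loss, under their geometric noise condition, we give a short proof that needs only symmetrization, completing a square and a Gaussian tail bound. It removes the entropy term from the rate, drops their differentiability condition on the latent outcome, and lets the RBM estimate depend on the trial data in any way. The printed theorem needs two qualifications, and we show that neither can be omitted. First, the estimated main effect must be restricted. It suffices that it be a finite-dimensional smooth regression, be fitted along with the RBM on independent data, or be accurate at the training points. Second, the assertion for the logistic loss is false for every geometric noise exponent.

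**Key words:** Personalized medicine; Outcome weighted learning; Restricted Boltzmann machine; Geometric noise; Support vector machine

## 1 INTRODUCTION

In trials for mental disorders, the state that treatment is meant to improve is seen only through questionnaire items. Chen et al. (2021) use an RBM to infer the baseline state and to construct a proxy for the state after treatment. They then learn an individualized treatment rule (ITR) by weighted classification. Their Theorem 1 bounds the value lost by this rule. Its particular difficulty is that the features, weights and labels given to the classifier are all estimated.

The theory of outcome weighted learning (Zhao et al., 2012; Zhou et al., 2017; Liu et al., 2018) builds on the analysis of support vector machines by Steinwart and Scovel (2007). Chen et al. follow this route. They use a calibration theorem (Bartlett et al., 2006), a variance bound, covering numbers of Gaussian kernel spaces, and Theorems 2.7 and 5.6 of Steinwart and Scovel on approximation and localized empirical processes.

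On the other hand, a squared-norm penalty of weight $\lambda$ is known to give an estimation error of order $(n\lambda)^{-1}$ without covering numbers (Sridharan et al., 2008). The closest result to ours is Theorem 3.2 of Wang (2026), which obtains this order for outcome weighted learning from strong convexity and concentration inequalities. It concerns independent, directly observed features and outcomes. A direct perturbation argument does not extend it to the required rate, because it multiplies the RBM error by the norm of the fitted function and by the inverse bandwidth. For features estimated by dimension reduction, Son et al. (2026) prove universal consistency.

In this paper we prove the hinge-loss rate from three observations. After clipping to $[-1,1]$, the weighted hinge loss is linear in a bounded function, so errors in the outcome are not amplified. If the penalty is kept inside the empirical supremum, that supremum is bounded by completing a square. Finally, a questionnaire has finitely many response patterns, and within one pattern the estimated features cancel from the kernel.

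The basic devices are known. Clipping is standard (Steinwart and Christmann, 2008), as is the comparison between hinge and classification risks (Zhang, 2004). Contraction with an additive term is found in Meir and Zhang (2003), and quadratic offsets in Rademacher averages are studied by Liang et al. (2015). Gaussian smoothing of the optimal rule is due to Steinwart and Scovel (2007). Our contribution is to arrange these devices so that they also handle the estimated features and outcome. We prove the versions that we use.

The theorem cannot be proved exactly as printed. Its condition on the estimated main effect admits an estimator that makes every weight zero, so we treat separately finite-dimensional regressions, independent fits and fits that are accurate in sample. It also includes the logistic loss, for which we give counterexamples.

Section 2 describes the estimator, Section 3 states the results, and Section 4 discusses them. Appendix A contains the proof of the rate, and Appendix B the logistic counterexamples.

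## 2 METHOD

### 2.1 Treatment rules for latent outcomes

We use the model of Chen et al. (2021). The latent states at baseline and after treatment $a\in\{-1,1\}$ are $Z_0,Z_1^{(a)}\in\{0,1\}^K$. The corresponding item scores $Y_0,Y_1^{(a)}$ lie in a finite set $\mathcal Y$ of $N$ response patterns, and $X$ contains the other baseline covariates. Assume:

(C.1) Given $Z_0$, the scores $Y_0$ are independent of $X$ and the potential outcomes. Given $Z_1^{(a)}$, the scores $Y_1^{(a)}$ are independent of $(Y_0,X)$.

(C.2) The law of $Y_1^{(a)}$ given $Z_1^{(a)}=z$ is that of $Y_0$ given $Z_0=z$.

The RBM with parameter $\theta=(\alpha,\beta,\Omega)$ and true value $\theta_0$ is
$$P(Y_0=y,Z_0=z)\propto\exp\Big(\sum_j\alpha_{jy_j}+\beta^Tz+y^T\Omega z\Big).$$
Given $Y_0=y$, the coordinates of $Z_0$ are independent. Denote their mean vector by $w_\theta(y)$, and put $W=w_{\theta_0}(Y_0)$ and $H=(W,X)\in\mathbb R^d$.

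For a known reward function $g$, let
$$\mu_a(H)=E[g(Z_1^{(a)})\mid H],\qquad f^*=\mu_1-\mu_{-1}.$$
A decision function prescribes the treatment given by its sign, with $\operatorname{sign}(0)=1$. Its value $\mathcal V$ is the expected reward of a new patient under that treatment.

### 2.2 Learning the rule

The trial provides $n$ independent copies of $(Y_0,X,A,Y_1)$, where $Y_1=Y_1^{(A)}$. Given $(Y_0,X)$, treatment is randomized with known probabilities $\pi(a,Y_0,X)$ bounded away from zero.

Let $\Sigma_\theta$ be the matrix with entries $P(Y_0=y\mid Z_0=z)$, and let $G=(g(z))_z$. The proxy reward $\widetilde g_\theta(y)$ is entry $y$ of $G^T(\Sigma_\theta^T\Sigma_\theta)^{-1}\Sigma_\theta^T$. Multiplying by $\Sigma_\theta$ shows that
$$E[\widetilde g_{\theta_0}(Y_1^{(a)})\mid Z_1^{(a)}]=g(Z_1^{(a)}).\tag{1}$$

Given an estimate $\widehat\theta$ and an estimated main effect $\widehat s$, define
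$$\widehat H=(w_{\widehat\theta}(Y_0),X),\qquad \widehat\xi=\frac{A\{\widetilde g_{\widehat\theta}(Y_1)-\widehat s(\widehat H)\}}{\pi(A,Y_0,X)}.$$
Write $P_n$ for the sample mean, and $P$ for the mean over a new patient with all estimates held fixed. Let $\mathcal H$ be the reproducing kernel Hilbert space of $k(h,h')=\exp(-\sigma_n^2|h-h'|^2)$, with norm $\|\cdot\|$. The estimated ITR is $\operatorname{sign}\widehat f(\widehat H)$, where
$$\widehat f=\operatorname*{argmin}_{f\in\mathcal H}\Big\{P_n\big[|\widehat\xi|\,\phi\big(\operatorname{sign}(\widehat\xi)f(\widehat H)\big)\big]+\lambda_n\|f\|^2\Big\}.\tag{2}$$
The hinge loss is $\phi(t)=(1-t)_+$, and the logistic loss is $\phi(t)=\log(1+e^{-2t})$.

## 3 THEORETICAL RESULTS

Let $\eta=\mu_1/(\mu_1+\mu_{-1})$. The denominator is taken to be positive, so that $2\eta-1$ has the sign of $f^*$. Put $\mathcal O^\pm=\{h\in\operatorname{Supp}(H):\pm f^*(h)>0\}$. Let $\Delta(h)=\operatorname{dist}(h,\mathcal O^\mp)$ for $h\in\mathcal O^\pm$, and $\Delta(h)=0$ elsewhere. (The source prints the distance to a point's own class, an evident misprint.) We write $\|\cdot\|_\infty$ for the supremum over $D=[0,1]^K\times\operatorname{Supp}(X)$, which contains both $H$ and $\widehat H$.

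The conditions of Chen et al. are as follows.

(A1) For some $q\in(0,\infty)$ and $C>0$, $E[|2\eta(H)-1|e^{-\Delta(H)^2/t}]\le Ct^{qd/2}$ for all $t>0$.

(A2) $H$ has compact support, on which $E[Z_1^{(a)}\mid H=h]$ is continuously differentiable.

(A3) $\Sigma_{\theta_0}$ has full column rank, $|\widehat\theta-\theta_0|=O_p(n^{-\alpha_1})$ and $\|\widehat s\|_\infty=O_p(1)$. Also, $P|\widehat s(H)-s^*(H)|=O_p(n^{-\alpha_2})$ for some function $s^*$ with bounded derivative. Here $\alpha_1,\alpha_2>0$.

(A4) $\sigma_n=\lambda_n^{-1/((q+1)d)}$, $\lambda_n\to0$ and $n\lambda_n\to\infty$.

Their Theorem 1 asserts, for either loss and all $v\in(0,2)$ and $\delta>0$, that
$$\mathcal V(f^*)-\mathcal V(\widehat f)=O_p\Big(n^{-\alpha_1}+n^{-\alpha_2}+\frac1{n\lambda_n}+\lambda_n^{-\frac2{2+v}-\frac{(2-v)(1+\delta)}{(2+v)(1+q)}}n^{-\frac2{2+v}}+\lambda_n^{\frac q{q+1}}\Big).\tag{3}$$

**Theorem 1** *In the model of Section 2, let $\phi$ be the hinge loss. Assume (A1), (A3), (A4) and that $H$ has compact support. Put $e_n=P_n|\widehat s(\widehat H)-s^*(H)|$. Then, however $\widehat\theta$ and $\widehat s$ depend on the data,*
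$$0\le\mathcal V(f^*)-\mathcal V(\widehat f)=O_p\Big(n^{-\alpha_1}+e_n+\frac1{n\lambda_n}+\lambda_n^{\frac q{q+1}}\Big).\tag{4}$$
*Moreover, $e_n$ can be replaced by $n^{-\alpha_2}$ in each of the following cases:*

*(i) $\widehat s$ lies in a fixed finite-dimensional space of Lipschitz functions on $D$;*

*(ii) $(\widehat\theta,\widehat s)$ is independent of the trial data;*

*(iii) the error bound in (A3) holds at the training points, that is, $P_n|\widehat s(\widehat H)-s^*(\widehat H)|=O_p(n^{-\alpha_2})$.*

*In each case (3) holds for all $v$ and $\delta$, even without its fourth term.*

Case (i) covers the least squares regression proposed by Chen et al., with every estimate computed from the same trial. In all three cases, $\lambda_n=n^{-(q+1)/(2q+1)}$ gives the rate $n^{-\alpha_1}+n^{-\alpha_2}+n^{-q/(2q+1)}$. The last exponent is the one that Steinwart and Scovel (2007, Theorem 2.8) obtain, up to an arbitrarily small loss, for classification without a Tsybakov noise condition.

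**Remark 1.** Some restriction on $\widehat s$ beyond (A3) is necessary. Take $K=1$ and $g(z)=z$. Let $X$ be uniform on $[-2,-1]\cup[1,2]$, and let $P(Z_1^{(a)}=1\mid X,Z_0)=1/2+aX/8$. Conditions (A1) and (A2) hold. Take $\widehat\theta=\theta_0$, and let $\widehat s$ equal $\widetilde g_{\theta_0}(Y_{1i})$ at each $H_i$ and zero elsewhere. Then (A3) holds with $s^*=0$. But every weight in (2) vanishes, so $\widehat f=0$ and the value loss is $3/16$ for all $n$.

We turn to the logistic loss. With $\lambda_n=n^{-1/3}$, $\alpha_1=\alpha_2=1/2$ and $v=\delta=1$, the right side of (3) is $O_p(\lambda_n^{q/(q+1)})$.

**Theorem 2** *Let $\phi$ be the logistic loss, $q>0$, $\lambda_n=n^{-1/3}$, and $\sigma_n$ as in (A4). For each $K\in\{1,2\}$ there is a model as in Section 2, with $\Sigma_{\theta_0}$ of full column rank, that satisfies (A1) and (A2) and has the following property. If*
$$|\widehat\theta-\theta_0|+\|\widehat s-1/2\|_\infty=O_p(n^{-1/2}),$$
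*then, with probability tending to one along a deterministic subsequence,*
$$\mathcal V(f^*)-\mathcal V(\widehat f)\ge\begin{cases}n^{-o(1)},&K=2,\\[2pt] \lambda_n^{\frac{q+3}{4(q+1)}+o(1)},&K=1.\end{cases}$$
*Thus (3) fails for every $q>0$. For $q>1$ it fails even with $K=1$ and $g(z)=z$.*

One may take $\widehat\theta=\theta_0$ and $\widehat s=1/2$, which satisfy (A3) and all of (i)–(iii). The failure therefore comes from the loss itself. The original argument applies two hinge-loss facts to the logistic loss: the linear calibration inequality and the approximation theorem of Steinwart and Scovel.

## 4 DISCUSSION

The proof of Theorem 1 never bounds $\|\widehat f\|$, because that norm cancels. It also never compares $\widehat f(\widehat H)$ with $\widehat f(H)$, which is why the RBM error enters without a growing factor. The price of allowing arbitrary dependence of $\widehat\theta$ on the data is the factor $N$ in Lemma 1. This factor is constant in $n$ but large for a long questionnaire, so the result concerns rates and does not give sharp finite-sample constants.

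We prove no positive rate for the logistic loss. By Theorem 2, a polynomial rate for the tuning used there requires further assumptions. Xiang and Zhou (2009) obtain rates for general convex losses in classification under Sobolev smoothness.

## A Appendix: Proof of Theorem 1

Write $\lambda=\lambda_n$ and $\sigma=\sigma_n$. Constants $C$ do not depend on $n$. A bar denotes clipping: $\bar t=\max(-1,\min(t,1))$. Define the bounded variable
$$\xi=\frac{A\{\widetilde g_{\theta_0}(Y_1)-s^*(H)\}}{\pi(A,Y_0,X)}.$$

The law of $Z_0$ given $Y_0$ is determined by $W$. By (C.1), so is the law of $(X,Z_1^{(a)})$ given $Y_0$. Hence $E[g(Z_1^{(a)})\mid Y_0,X]=\mu_a(H)$. Together with (1), (C.1) and randomization, this gives
$$E[\xi\mid Y_0,X]=f^*(H),\qquad \mathcal V(f^*)-\mathcal V(\widehat f)=P\big[|f^*(H)|\,I\{\operatorname{sign}\widehat f(\widehat H)\ne\operatorname{sign}f^*(H)\}\big].\tag{A.1}$$

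For a map $m:\mathcal Y\to\mathbb R^K$, write $H^m=(m(Y_0),X)$. Both lemmas are uniform in $m$, so they apply to $m=w_{\widehat\theta}$.

**Lemma 1** *If $|\xi|\le M$, then the nonnegative variable*
$$U=\sup_{f\in\mathcal H,\ m}\Big\{\big|(P_n-P)[\xi\bar f(H^m)]\big|-\lambda\|f\|^2\Big\}$$
*satisfies $EU\le NM^2/(n\lambda)$.*

*Proof.* By continuity the supremum can be taken over a countable set, so it is measurable. The symmetry $f\mapsto-f$ lets us drop the absolute value. Introduce an independent copy of the sample and independent uniform signs $\epsilon_i$. Symmetrization, with half of the penalty assigned to each copy, gives
$$EU\le E\sup_{f,m}\Big\{\frac2n\sum_i\epsilon_i\xi_i\bar f(H_i^m)-\lambda\|f\|^2\Big\}.$$
For real functions $b,u$ on any set, a constant $c$ and one uniform sign $\epsilon$,
$$E\sup_t\{b(t)+\epsilon c\,u(t)\}=\tfrac12\sup_{t,t'}\{b(t)+b(t')+|c|\,|u(t)-u(t')|\}.$$
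Clipping $u$ cannot increase the right side. We may therefore remove the bars one at a time, conditioning on the data and the other signs. With $S_m=\sum_i\epsilon_i\xi_ik(H_i^m,\cdot)$, completing the square yields
$$EU\le E\sup_{f,m}\Big\{\frac2n\langle f,S_m\rangle-\lambda\|f\|^2\Big\}=\frac{E\sup_m\|S_m\|^2}{n^2\lambda}.$$
Split $S_m$ into $N$ sums according to the value of $Y_{0i}$. By Cauchy–Schwarz,
$$\|S_m\|^2\le N\sum_{i,j:\,Y_{0i}=Y_{0j}}\epsilon_i\epsilon_j\xi_i\xi_j\,e^{-\sigma^2|X_i-X_j|^2}.$$
The right side does not involve $m$, and its expectation is at most $NnM^2$. ∎

Fix $\rho>0$ such that distinct values of $W$ are at least $4\rho$ apart.

**Lemma 2** *There is $f_0\in\mathcal H$ with $|f_0|\le1$ and $\|f_0\|^2\le C\sigma^d$ such that, whenever $\max_y|m(y)-w_{\theta_0}(y)|\le\rho$,*
$$P\big[|f^*(H)|-f^*(H)f_0(H^m)\big]\le C\sigma^{-qd}.$$

*Proof.* Let $r(h)=\min\{\Delta(h)/2,\rho\}$. With $B$ denoting an open ball, put
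$$T^\pm=\bigcup_{h=(w,x)\in\mathcal O^\pm}B(w,2\rho)\times B(x,r(h)).$$
These bounded open sets are disjoint. Indeed, if the products around $h\in\mathcal O^+$ and $h'\in\mathcal O^-$ met, then $w=w'$ and $|x-x'|<r(h)+r(h')\le|h-h'|=|x-x'|$.

Let $\psi=I_{T^+}-I_{T^-}$ and $f_0(h)=E\psi(h+V)$, where $V\sim\mathcal N(0,I_d/(4\sigma^2))$. Then $|f_0|\le1$. For suitable constants $c_d,c_d'$, the functions $\Phi_h(u)=c_d\sigma^{d/2}e^{-2\sigma^2|u-h|^2}$ satisfy
$$\langle\Phi_h,\Phi_{h'}\rangle_{L^2}=k(h,h'),\qquad f_0(h)=\langle\Phi_h,c_d'\sigma^{d/2}\psi\rangle_{L^2}.$$
The first identity identifies $\mathcal H$ isometrically with the closed span of the $\Phi_h$. Projecting $\psi$ onto that span shows that $f_0\in\mathcal H$ and $\|f_0\|^2\le C\sigma^d$.

If $|V|<r(H)$, then $\psi(H^m+V)=\operatorname{sign}f^*(H)$. Since $Ee^{\sigma^2|V|^2}=2^{d/2}$, Markov's inequality gives
$$|f^*(H)|-f^*(H)f_0(H^m)\le2^{1+d/2}|f^*(H)|\big(e^{-\sigma^2\Delta(H)^2/4}+e^{-\sigma^2\rho^2}\big).$$
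Now use $|f^*|\le2\max|g|\cdot|2\eta-1|$, condition (A1) with $t=4/\sigma^2$, and $e^{-\sigma^2\rho^2}\le C\sigma^{-qd}$. ∎

*Proof of (4).* The functions $w_\theta(y)$ and $\widetilde g_\theta(y)$ are smooth near $\theta_0$, and $\mathcal Y$ is finite. Thus
$$\max_y\big\{|w_{\widehat\theta}(y)-w_{\theta_0}(y)|+|\widetilde g_{\widehat\theta}(y)-\widetilde g_{\theta_0}(y)|\big\}=O_p(n^{-\alpha_1}).\tag{A.2}$$
In particular, Lemma 2 applies to $m=w_{\widehat\theta}$ with probability tending to one. We work on that event.

Let $F$ be the clipped value of $\widehat f(\widehat H)$, and let $F_0=f_0(\widehat H)$. The loss in (2) at $f(\widehat H)=t$ is $(|\widehat\xi|-\widehat\xi t)_+$. It is at least $|\widehat\xi|-\widehat\xi\bar t$, with equality when $|t|\le1$. Comparing $\widehat f$ with $f_0$ therefore gives
$$P_n[\widehat\xi(F_0-F)]\le\lambda\|f_0\|^2-\lambda\|\widehat f\|^2.$$
Replacing $\widehat\xi$ by $\xi$ adds at most $2P_n|\widehat\xi-\xi|$. Replacing $P_n$ by $P$ then adds at most $2U+\lambda\|f_0\|^2+\lambda\|\widehat f\|^2$, and $\|\widehat f\|$ cancels. By (A.1) and $|F|\le1$,
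$$\begin{aligned}
0\le\mathcal V(f^*)-\mathcal V(\widehat f)&\le P\big[|f^*(H)|-f^*(H)F\big]\\
&=P\big[|f^*(H)|-f^*(H)F_0\big]+P[\xi(F_0-F)]\\
&\le C\sigma^{-qd}+C\lambda\sigma^d+2U+2P_n|\widehat\xi-\xi|.
\end{aligned}$$
By (A4), $\sigma^{-qd}=\lambda\sigma^d=\lambda^{q/(q+1)}$. By Lemma 1 and Markov's inequality, $U=O_p((n\lambda)^{-1})$. By (A.2), $P_n|\widehat\xi-\xi|\le O_p(n^{-\alpha_1})+Ce_n$. This proves (4).

*Cases (i)–(iii).* In case (i), we use equivalence of norms in finite dimensions twice. First, the Lipschitz constant of $\widehat s$ is at most $C\|\widehat s\|_\infty$, so $P_n|\widehat s(\widehat H)-\widehat s(H)|=O_p(n^{-\alpha_1})$. Second, $\widehat s-s^*$ lies in a fixed finite-dimensional space. Outside a single null set of points $h$, every member $u$ of that space satisfies $|u(h)|\le CP|u(H)|$. Hence $P_n|\widehat s(H)-s^*(H)|=O_p(n^{-\alpha_2})$.

In case (ii), condition on $(\widehat\theta,\widehat s)$ and replace $s^*(H)$ by $\widehat s(\widehat H)$ in the definition of $\xi$. Identity (A.1) is unchanged, Lemma 1 applies with $M=O_p(1)$, and $e_n$ disappears from the bound.

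In case (iii), (A.2) and the bounded derivative of $s^*$ give $e_n=O_p(n^{-\alpha_1}+n^{-\alpha_2})$. ∎

## B Appendix: Proof of Theorem 2

We place $X$ on a sequence of three-point clusters. At a suitable sample size, the fit on one cluster is close to a least squares line. That line is negative at a point where the treatment effect is positive.

**The model.** Use $K$ binary items, with $\alpha=0$, $\beta=0$ and $\Omega=I_K$. Then $w_{\theta_0}$ is injective, and $\Sigma_{\theta_0}$ is a Kronecker product of invertible $2\times2$ matrices. Let $\pi=1/2$ and $g(z)=(z_1+\dots+z_K)\bmod2$. For $j\ge1$ and $l\in\{-1,0,1\}$, put
$$n_j=2^{48j^2},\qquad t_j=\frac{\lambda_{n_j}^{1/4}}{\sigma_{n_j}},\qquad x_{jl}=2^{-j}+lt_j,\qquad \gamma_j=\begin{cases}2^{-j},&K=2,\\2^{-j}t_j,&K=1.\end{cases}$$
Since $t_j\le2^{-j-3}$, cluster $j$ is at distance at least $2^{-j-2}$ from all the others.

Let $X$ be independent of $(Y_0,Z_0)$, with $P(X=-1)=1/2$ and $P(X=x_{jl})=2^{-j}/6$. Define
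$$\tau(-1)=-\tfrac12,\qquad\tau(0)=0,\qquad\tau(x_{jl})=\gamma_jb_l,\qquad(b_{-1},b_0,b_1)=(0.1,\,0.1,\,1).$$
Set
$$P(Z_1^{(a)}=z\mid X,Y_0,Z_0)=2^{-K}\{1+a\tau(X)(2g(z)-1)\},$$
and generate $Y_1^{(a)}$ according to (C.1) and (C.2).

Here $\mu_a=(1+a\tau)/2$, so $f^*=2\eta-1=\tau$. The two classes are at distance at least one, so (A1) holds for every exponent.

For $K=2$, $E[Z_1^{(a)}\mid H]=(1/2,1/2)$, so (A2) holds. For $K=1$, choose a smooth $\chi$ supported in $[-1/2,1/2]$ with $\chi(0)=1$. Then $\tau$ is the restriction of
$$-\tfrac12\chi(x+1)+\sum_{j,l}\gamma_jb_l\,\chi\big((x-x_{jl})/t_j\big).$$
This function is continuously differentiable because $\sum_j\gamma_j/t_j<\infty$, so (A2) holds again.

Define $\xi$ as in Appendix A, with $s^*=1/2$. The average of the two treatment-specific laws of $Z_1$ is uniform. Hence $E[|\xi|\mid Y_0,X]$ is a constant $\nu$, and $\nu\ge1$ by (1) and Jensen's inequality. Also, $\max_i|\widehat\xi_i-\xi_i|=O_p(n^{-1/2})$.

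**The equations on one cluster.** Take $n=n_j$ and let $j\to\infty$. Abbreviate $\lambda_n,\sigma_n,\gamma_j$ to $\lambda,\sigma,\gamma$. Fix a pattern $y$, and put $p=P(Y_0=y)2^{-j}/6$. Define
$$u_l=\widehat f(w_{\widehat\theta}(y),x_{jl}),\qquad r_l=p^{-1}P_n\big[(\widehat\xi-|\widehat\xi|\tanh u_l)\,I(Y_0=y,X=x_{jl})\big].$$
Since $\gamma\ge2^{-j}n^{-1/4}$, we have $(np)^{-1/2}=o(\gamma)$. Apply Chebyshev's inequality to the sums of $1$, $\xi$ and $|\xi|$ over each of the three cells. This gives
$$r_l=\gamma\{b_l+o_p(1)\}-\{\nu+o_p(1)\}\tanh u_l.\tag{B.1}$$

The first-order condition for (2) is
$$2\lambda\widehat f=P_n\big[\{\widehat\xi-|\widehat\xi|\tanh\widehat f(\widehat H)\}\,k(\widehat H,\cdot)\big].$$
Evaluate it at the three points, and put $\kappa=e^{-\sigma^2t_j^2}=e^{-\sqrt\lambda}$. We obtain
$$\frac{2\lambda}{p}u=\Gamma r+\zeta,\qquad\Gamma=\begin{pmatrix}1&\kappa&\kappa^4\\\kappa&1&\kappa\\\kappa^4&\kappa&1\end{pmatrix},\tag{B.2}$$
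where $\zeta$ collects the other training points. With probability tending to one, all of those points are at distance at least $2^{-j-2}$, because $w_{\theta_0}$ is injective. Hence $\zeta=O_p(p^{-1}\exp(-\sigma^24^{-j-2}))$, which is smaller than every power of $1/n$.

We first show that $u=O_p(\gamma)$. The kernel matrix $\Gamma$ is positive semidefinite and $r=O_p(1)$, so (B.2) gives $r^Tu\ge-\gamma^2$ with probability tending to one. Put $L=\max_l|u_l|$. By (B.1), again with probability tending to one,
$$\tfrac12L\tanh L\le2\gamma L+\gamma^2.$$
Thus either $L\le\gamma$ or $\tanh L\le6\gamma$. Since $\gamma\to0$,
$$u=O_p(\gamma),\qquad r=\gamma b-\nu u+o_p(\gamma).\tag{B.3}$$

**The sign of the fit.** Up to terms of order $|\zeta|$, combining the rows of (B.2) gives
$$\begin{aligned}
\kappa(r_{-1}+r_1)+r_0&=(2\lambda/p)\,u_0,\\
(1-\kappa^4)(r_1-r_{-1})&=(2\lambda/p)(u_1-u_{-1}),\\
(1-\kappa^2)^2(r_{-1}+r_1)&=(2\lambda/p)(u_{-1}-2\kappa u_0+u_1).
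\end{aligned}$$
We have $1-\kappa^4\sim4\sqrt\lambda$, $(1-\kappa^2)^2\sim4\lambda$, $\sqrt\lambda/p\to0$ and $p\to0$. By (B.3), each of
$$r_{-1}+r_0+r_1,\qquad r_1-r_{-1},\qquad u_{-1}-2u_0+u_1$$
is therefore $o_p(\gamma)$. It follows that
$$5r_{-1}+2r_0-r_1=o_p(\gamma),\qquad5u_{-1}+2u_0-u_1=6u_{-1}+o_p(\gamma).$$
Substituting (B.3) gives
$$6\nu u_{-1}=\gamma(5b_{-1}+2b_0-b_1)+o_p(\gamma)=-0.3\gamma+o_p(\gamma).$$

With probability tending to one, the rule thus assigns treatment $-1$ on $\{Y_0=y,X=x_{j,-1}\}$. This event has probability $p$, and $f^*=\gamma/10$ on it. By (A.1), the value loss is at least $p\gamma/10$.

This lower bound is a constant times $4^{-j}$ when $K=2$, and a constant times $4^{-j}\lambda^{(q+3)/(4(q+1))}$ when $K=1$, where $d=2$. Finally, $4^{-j}=n^{-o(1)}$, and $(q+3)/(4(q+1))<q/(q+1)$ exactly when $q>1$. ∎
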